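# Optimal weights for total variation minimization with prior information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daei and Haddadi proposed that optimally weighted convex recovery needs as many Gaussian measurements as recovering the parts of the signal separately. For total variation (TV), the error term in their theorem exceeds the signal length, and their weights minimize only a lower bound. We settle the one-dimensional TV case. For any partition of the gradient domain and at every jump density, we determine the number of measurements and the optimal weights. When the partition consists of intervals of sizes $n_i$, the error is $O(\sum_i\sqrt{n_i})$. Additivity then holds for every signal with this error, and its order cannot be improved. Up to the same error, our weights are minimax optimal among all weight vectors, including those that vary within a part. The main tool is a total ordering of constant segments by their cost, which does not depend on the weight.

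## I. Introduction

Compressed sensing reconstructs a structured vector $x\in\mathbb R^n$ from $m<n$ measurements $\mathbf Ax$ by minimizing a convex function adapted to the structure. For piecewise constant signals, the standard program is

$$\mathsf P_{\mathrm{TV},w}:\qquad \min_{v\in\mathbb R^n}\ \sum_{j=1}^{n-1}w_j|v_j-v_{j+1}|\quad\text{s.t.}\quad \mathbf Av=\mathbf Ax .$$

Without prior information one takes $w=\mathbf 1$. If jumps are known to be more frequent in some regions, they should be penalized less there. We ask how much less, and how many measurements are then needed.

### A. Related Works

Oymak et al. [2] and Flinth [3] showed that optimally weighted $\ell_1$ minimization asymptotically needs the sum of the numbers of measurements needed by the individual parts. Daei and Haddadi [1] stated this principle for analysis, block and gradient sparsity. The block case was developed further in [4].

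Their TV statement [1, Theorem VI.9] has two difficulties. First, its error terms contain the condition number $\cot(\pi/2n)$ of the difference operator. With $L$ parts they amount to order $n^{3/2}/\sqrt L$ measurements or more. Second, the calculation in [1, Lemma VI.2] minimizes coupled summands separately. The result is a lower bound, and it is used as such in [12].

For unweighted TV, Donoho, Johnstone and Montanari [6] decomposed the denoising risk over constant segments and evaluated the minimax risk numerically. We use their decomposition. Zhang et al. [7] connected this risk to the phase transition through a result of Foygel and Mackey [8]; see also [9]. Cai and Xu [10] found the worst-case order $\sqrt{sn}$ for $s$ jumps, up to a logarithm, using adjacent alternating jumps as a hard instance. Explicit upper and lower bounds appear in [11]–[13], and Genzel et al. [14] obtained $O(s\log^2n)$ for well-separated jumps. These bounds do not match, and they do not determine the optimal weights.

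The cost of a segment is the energy of a taut string. For Brownian motion, this energy was studied by Lifshits and Setterqvist [15]. Lifshits and Podchishchailov [16] found its constant $\pi^2/24$ by adding a variable drift. We adapt that idea to finite Gaussian walks with pinned ends.

### B. Contributions

Suppose that part $i$ has $n_i$ elements and consists of $b_i$ intervals.

1. We determine the number of measurements and the optimal weights with error $O(\sum_i\sqrt{b_in_i})$, and we prove a quantitative form of uniqueness (Theorem IV.4).
2. We show that arbitrary weights $w\in\mathbb R_+^{n-1}$ do no better in the minimax sense. In [1], only weights constant on each part are compared.
3. If the jump densities $p_i$ are the only information, the minimax number is $\sum_in_i\Psi(p_i)$, up to the same error. Here
$$\Psi(p)=\min_{t\ge0}\big[p(1+4t^2)+(1-p)\eta(t)\big],$$
and $\eta$ is the scalar function defined in (7) (Corollary IV.5).
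4. For interval partitions, we prove additivity for every signal with error $O(\sum_i\sqrt{n_i})$, and we show that this order is sharp (Theorem IV.7).

### C. Outline of the paper

Section II describes the model, and Section III collects the conic geometry. Section IV contains the results, and Section V concludes. Three proofs are deferred to the appendices.

### D. Notation

We write $a_+=\max(a,0)$, $a\wedge b=\min(a,b)$ and $H_\ell=\sum_{k\le\ell}1/k$. The vector $g$ is standard Gaussian. The letters $c,C$ denote positive absolute constants.

## II. Signal Model and Methodology

### A. Structured Signal Model

Edge $j\in[n-1]$ joins the vertices $j$ and $j+1$. It is a *jump* of $x$ if $\sigma_j:=\operatorname{sgn}(x_j-x_{j+1})\ne0$. Consecutive jumps $j<j'$ bound a *plateau* of length $j'-j$. The plateau is a *step* if $\sigma_j=\sigma_{j'}$, and a *peak* (a local maximum or minimum) otherwise. Indexing by length, we order these types as

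$$\mathrm{step}_1\prec\mathrm{step}_2\prec\mathrm{step}_3\prec\cdots\prec\mathrm{peak}_3\prec\mathrm{peak}_2\prec\mathrm{peak}_1. \tag{1}$$

Let $\mathcal P_1,\dots,\mathcal P_L$ partition $[n-1]$, with $n_i=|\mathcal P_i|\ge1$. Let $b_i$ be the number of *runs*, or maximal intervals, of $\mathcal P_i$. The first and last edges of a run are *end edges*, and the others are *inner edges*. Vertex $k$ is *interior* to $\mathcal P_i$ if $k-1,k\in\mathcal P_i$. There are $n_i-b_i$ such vertices. A plateau is *inside* $\mathcal P_i$ if its two jumps lie in the same run of $\mathcal P_i$. Put

$$\mathbf D=[\mathbf 1_{\mathcal P_1},\dots,\mathbf 1_{\mathcal P_L}],\qquad T_i=(n_i/b_i)^{1/4},\qquad \Delta_i=\sqrt{b_in_i},\qquad \Delta=\sum_i\Delta_i .$$

**Definition II.1.** A *profile* assigns to each $i$ a multiset $\Theta_i$ of types, of total length at most $n_i$.

- A signal *obeys* the profile if, for each $i$, all but at most $4b_i$ of its plateaus inside $\mathcal P_i$ can be assigned to distinct members of $\Theta_i$ that are at least as large in (1).
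- A signal *matches* the profile if, for each $i$, the multiset of types inside $\mathcal P_i$ is obtained from $\Theta_i$ by at most $4b_i$ deletions and at most $4b_i$ insertions.

A matching signal obeys the profile. Every signal matches the profile formed by its own inside plateaus. Coarser information is also covered:

- A signal with at most $s_i$ jumps in $\mathcal P_i$ obeys the profile with $s_i$ copies of $\mathrm{peak}_1$.
- If these jumps are at least $k_i\le n_i/s_i$ apart, it obeys the profile with $s_i$ copies of $\mathrm{peak}_{k_i}$.
- The model of [1] specifies $\alpha_in_i$ adjacent pairs of jumps with equal signs, $\beta_in_i$ adjacent pairs with opposite signs, and $\gamma_in_i$ jumps preceded by a non-jump, counted within runs. Such a signal obeys the profile with these numbers of $\mathrm{step}_1$, $\mathrm{peak}_1$ and $\mathrm{peak}_2$. A matching signal has the specified counts up to $O(b_i)$.

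### B. Measurement Matrix

The entries of $\mathbf A\in\mathbb R^{m\times n}$ are independent standard Gaussians. The signal and the weights are fixed before $\mathbf A$ is drawn.

### C. Methodology

We express the cost of a plateau through a random walk with two barriers. Monotonicity of this walk yields the ordering (1), which identifies the hardest signals. To compare with arbitrary weights, we arrange the plateaus of each part on a cycle and average over rotations.

## III. Conic Geometry

### A. Subdifferential and Descent Cone

The subdifferential of the weighted TV seminorm at $x$ is

$$\mathcal C(w,x)=\{(z_k-z_{k-1})_{k=1}^n:\ z_0=z_n=0,\ |z_j|\le w_j,\ z_j=\sigma_jw_j\text{ at jumps}\}.$$

Its support function is $\sum_jw_jh_j(v)$, where $h_j(v)=\sigma_j(v_j-v_{j+1})$ at jumps and $h_j(v)=|v_j-v_{j+1}|$ elsewhere. The descent cone is $\{v:\sum_jw_jh_j(v)\le0\}$, and its polar is $\operatorname{cone}\mathcal C(w,x)$.

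### B. Statistical Dimension

Define

$$\delta(w,x)=\mathbb E\operatorname{dist}^2(g,\operatorname{cone}\mathcal C(w,x)),\qquad J(w,x)=\mathbb E\operatorname{dist}^2(g,\mathcal C(w,x)).$$

The statistical dimension $\delta$ is the required number of measurements in the following sense.

**Theorem III.1** ([5, Theorem II]). Let $0<\epsilon<1$. If $m\ge\delta(w,x)+\sqrt{8n\log(4/\epsilon)}$, then $x$ is the unique solution of $\mathsf P_{\mathrm{TV},w}$ with probability at least $1-\epsilon$. If $m\le\delta(w,x)-\sqrt{8n\log(4/\epsilon)}$, this probability is at most $\epsilon$.

We need a version of [8, Proposition 1] without its decomposability hypothesis. The proof is in Appendix A.

**Lemma III.2.** Let $\mathcal C\subset\mathbb R^N$ be nonempty, compact and convex, and put $J_*=\inf_{\lambda\ge0}\mathbb E\operatorname{dist}^2(g,\lambda\mathcal C)$. Then

$$(\sqrt{J_*}-16)_+^2\le\mathbb E\operatorname{dist}^2(g,\operatorname{cone}\mathcal C)\le J_* .$$

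Since $J_*\le N$, the gap is at most $32\sqrt N$. As $\sqrt n\le\sqrt2\,\Delta$, we obtain

$$\inf_{\lambda\ge0}J(\lambda w,x)-46\Delta\le\delta(w,x)\le\inf_{\lambda\ge0}J(\lambda w,x). \tag{2}$$

Also, $\|g-y\|^2\ge2\langle g-y,v\rangle-\|v\|^2$ for all $y,v$. Hence, for every square-integrable random vector $v$,

$$J(\lambda w,x)\ge\mathbb E\big[2\langle g,v\rangle-\|v\|^2\big]-2\lambda\sum_jw_j\,\mathbb Eh_j(v). \tag{3}$$

## IV. Gradient Sparsity

This section answers two questions.

1. How does the number of measurements depend on the plateaus?
2. Which weights minimize it, and is the minimum additive?

### A. Number of Measurements for Successful Recovery

For $a,b\in[-t,t]$, let

$$R_\ell(a,b;t)=\mathbb E\min\Big\{\sum_{k=1}^\ell(g_k+z_{k-1}-z_k)^2:\ z_0=a,\ z_\ell=b,\ |z_k|\le t\Big\}. \tag{4}$$

The minimization defining $J$ splits at the jumps. Under a constant weight $t$, a step of length $\ell$ contributes $A_\ell(t):=R_\ell(t,t;t)$, and a peak contributes $B_\ell(t):=R_\ell(t,-t;t)$. Direct calculation gives

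$$A_1=1,\qquad B_1=1+4t^2,\qquad B_2=1+2t^2+\mathbb E(|g_1|-\sqrt2\,t)_+^2 . \tag{5}$$

For $u>0$, consider the walk with drift $-u$, clipped to $[-t,t]$:

$$\begin{aligned}Z_k&=Z_{k-1}+g_k-u-U_k+V_k,\\ U_k&=(Z_{k-1}+g_k-u-t)_+,\qquad V_k=(-t-Z_{k-1}-g_k+u)_+ .\end{aligned} \tag{6}$$

From every state the walk moves to $-t$ with probability bounded below, so it has a unique stationary law. We mark the stationary version with a star and define

$$d(u,t)=\mathbb EU_1^*,\qquad \eta(t)=4\int_0^\infty d(u,t)\,du . \tag{7}$$

Stationarity gives $\mathbb EV_1^*=d+u$. Also $\eta(0)=1$.

**Lemma IV.1.** The following hold for all $t\ge0$ and $\ell\ge1$.

1. The excess costs are ordered as in (1):
$$0\le A_1-\eta\le A_2-2\eta\le\cdots\le B_2-2\eta\le B_1-\eta\le1+4t^2 .$$
2. $H_\ell\le A_\ell\le H_\ell+\ell\eta$.
3. $B_\ell-A_\ell$ is nonnegative and nondecreasing in $t$, and
$$4t^2/\ell-6t/\sqrt\ell\le B_\ell-A_\ell\le4t^2/\ell .$$
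4. $R_\ell(a,b;t)\le\min\{B_\ell,\ A_\ell+(a-b)^2/\ell\}$. The functions $A_\ell$, $B_\ell-4t^2/\ell$ and $\eta$ are convex and continuous in $t$.

*Proof.* *An integral representation.* Let $z$ be the minimizer in (4), and put $y_k=g_k+z_{k-1}-z_k$. By optimality, $y_k>y_{k+1}$ forces $z_k=t$, and $y_k<y_{k+1}$ forces $z_k=-t$. Put $\chi_k=\mathbf 1_{y_k>u}$. Any feasible $z'$, with residual $y'$, satisfies

$$\sum_k(y'_k-u)_+-\sum_k(y_k-u)_+\ge\sum_k\chi_k(y_k'-y_k)=\sum_{k<\ell}(\chi_{k+1}-\chi_k)(z'_k-z_k)\ge0 .$$

Thus $z$ also minimizes $\sum_k(y_k-u)_+$. This is the classical universal minimality of the taut string.

Start (6) at $Z_0=a$. For $r,r'\in[-t,t]$,

$$(Z_{k-1}-r')_++(r'+g_k-u-r)_+\ge(Z_{k-1}+g_k-u-r)_+=U_k+(Z_k-r)_+,$$

with equality at $r'=Z_{k-1}$. By induction, the least possible sum of the first $k$ terms $(y'_j-u)_+$, subject to $z'_k=r$, is $\sum_{j\le k}U_j+(Z_k-r)_+$. Therefore

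$$\sum_{k\le\ell}(y_k-u)_+=\sum_{k\le\ell}U_k+(Z_\ell-b)_+ .$$

Integrate this using $y_+^2=2\int_0^\infty(y-u)_+du$. The negative parts are handled by replacing $(g,a,b)$ with $(-g,-a,-b)$. Let overlines and underlines denote the walks started at $t$ and $-t$. We get

$$\begin{aligned}A_\ell&=2\int_0^\infty\mathbb E\Big[\sum_{k\le\ell}(\overline U_k+\underline U_k)+\underline Z_\ell+t\Big]du,\\ B_\ell&=2\int_0^\infty\mathbb E\Big[\sum_{k\le\ell}(\overline U_k+\underline U_k)+\overline Z_\ell+t\Big]du .\end{aligned} \tag{8}$$

Drive all walks by the same $g_k$. Monotonicity of clipping gives

$$\underline Z_k\le Z_k^*\le\overline Z_k,\qquad\underline U_k\le U_k^*\le\overline U_k,\qquad\overline V_k\le V_k^*\le\underline V_k .$$

*Part 1.* Put $A_0=0$. By (6) and (8),

$$A_k-A_{k-1}=2\int_0^\infty(\mathbb E\overline U_k+\mathbb E\underline V_k-u)\,du\ge\eta\qquad(k\ge1),$$

$$B_k-B_{k-1}=2\int_0^\infty(\mathbb E\underline U_k+\mathbb E\overline V_k-u)\,du\le\eta\qquad(k\ge2).$$

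Also $A_k\le B_k$ by (8). Together with (5), these give the ordering.

*Part 2.* Put $W_k=g_1+\dots+g_k-ku$ for $0\le k\le\ell$. Until it is first clipped at $-t$, the walk $\overline Z$ agrees with the walk clipped only at $t$, whose total overflow is $\max W$. Afterwards it agrees with $Z^*$. Hence $\sum_k\overline U_k\le\max W+\sum_kU_k^*$.

Comparison with the walk clipped only at $-t$ gives $\underline Z_\ell+t\le W_\ell-\min W$. The right side has the law of $\max W$. Kac's formula [17] states that $\mathbb E\max W=\sum_{k=1}^\ell\mathbb E(W_k)_+/k$, and $\int_0^\infty\mathbb E(W_k)_+du=1/4$. Thus (8) gives $A_\ell\le H_\ell+\ell\eta$.

For fixed $g,u$ and large $t$, the first bracket in (8) equals $\max W+W_\ell-\min W$. Fatou's lemma gives $\liminf_{t\to\infty}A_\ell(t)\ge H_\ell$. Translating $z$ by $-t$ in (4) shows that $A_\ell$ is nonincreasing in $t$. Hence $A_\ell\ge H_\ell$.

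*Part 3.* Write $\operatorname{osc}=\max-\min$. While the oscillation of $W$ is at most $2t$, each of the two extreme walks is clipped only at its own starting barrier. Their difference is then $2t-\operatorname{osc}W$. Once the oscillation exceeds $2t$, they coincide. By (8) and symmetry in $u$,

$$B_\ell-A_\ell=\int_{\mathbb R}\mathbb E(2t-\operatorname{osc}W)_+\,du ,$$

which is nonnegative and nondecreasing in $t$.

Let $O$ be the oscillation of the bridge $W_k-kW_\ell/\ell$. It does not depend on $u$, and $|W_\ell|\le\operatorname{osc}W\le|W_\ell|+O$. Integration in $u$ gives

$$\mathbb E(2t-O)_+^2/\ell\le B_\ell-A_\ell\le4t^2/\ell .$$

A Brownian bridge on $[0,\ell]$ has expected range $\sqrt{\pi\ell/2}$, and this bounds $\mathbb EO$. Now use $(2t-O)_+^2\ge4t^2-4tO$.

*Part 4.* Splitting off the mean $\bar y$ of the residuals gives

$$R_\ell(a,b;t)=1+(a-b)^2/\ell+\mathbb E\min_z\sum_k(y_k-\bar y)^2 .$$

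The last term is jointly convex in $(a,b,t)$, by partial minimization. So both $R_\ell$ and $R_\ell-(a-b)^2/\ell$ are maximized at a corner of $[-t,t]^2$, and Part 3 gives the two bounds. The same formula shows that $A_\ell$ and $B_\ell-4t^2/\ell$ are convex. They are continuous because $z=t\zeta$ with $\zeta$ in a fixed compact set. By Parts 1 and 2, $\eta$ is the uniform limit of $A_\ell/\ell$. ∎

The next lemma is proved in Appendix B.

**Lemma IV.2.** We have $c(1+t)^{-2}\le\eta(t)\le\min\{1,\pi^2/(24t^2)\}$, and $t^2\eta(t)=\pi^2/24-O(1/t)$ as $t\to\infty$.

The function used in place of $\eta$ in [1] is $\mathbb E(|g_1|-2t)_+^2$, which has Gaussian decay.

For a type $\theta$ of length $\ell_\theta$, write $R_\theta$ for $A_{\ell_\theta}$ or $B_{\ell_\theta}$ as appropriate. Define

$$K_i(t)=n_i\eta(t)+\sum_{\theta\in\Theta_i}\big(R_\theta(t)-\ell_\theta\eta(t)\big),\qquad Q_i=\sum_{\text{peaks }\theta\in\Theta_i}\frac4{\ell_\theta}. \tag{9}$$

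The total coefficient of $\eta$ is nonnegative, so $K_i(t)-Q_it^2$ is convex.

For $t\ge T_i$, Parts 2 and 3 of Lemma IV.1 give $R_\theta(T_i)\le R_\theta(t)+\ell_\theta\eta(T_i)$. Since $n_i\eta(T_i)\le\Delta_i$, every profile satisfies

$$K_i(t\wedge T_i)\le K_i(t)+\Delta_i\qquad(t\ge0). \tag{10}$$

Since $T_i\ge1$, Part 1 gives

$$0\le R_\theta(t)-\ell_\theta\eta(t)\le5T_i^2=5\Delta_i/b_i\qquad(t\le T_i). \tag{11}$$

**Lemma IV.3.** Let $\tau\in\mathbb R_+^L$. If $x$ obeys the profile and all $\tau_i\le T_i$, then

$$J(\mathbf D\tau,x)\le\sum_iK_i(\tau_i)+36\Delta . \tag{12}$$

If $x$ matches the profile, then for every $\tau$,

$$J(\mathbf D\tau,x)\ge\sum_iK_i(\tau_i\wedge T_i)-31\Delta . \tag{13}$$

*Proof.* Cut each run at its jumps and end edges. This divides the interior vertices of $\mathcal P_i$ into its inside plateaus and at most $2b_i$ other pieces.

*Upper bound.* At each end edge of $\mathcal P_i$ that is not a jump, impose $z_j=\tau_i$. This can only increase the minimum, and the problem now splits over the pieces and the non-interior vertices.

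By the ordering in Lemma IV.1, the excess cost of an assigned plateau is at most that of its member of $\Theta_i$. There remain at most $4b_i+2b_i$ pieces. Each has excess at most $5\Delta_i/b_i$, by Part 4 and (11). So the interior vertices of $\mathcal P_i$ cost at most $K_i(\tau_i)+30\Delta_i$.

A non-interior vertex $k$ costs $1+(z_{k-1}-z_k)^2\le1+2z_{k-1}^2+2z_k^2$. Each run touches two such vertices. Their total cost is therefore at most $\sum_i2b_i(1+2T_i^2)\le6\Delta$.

*Lower bound.* Let $F_\ell(t)$ be (4) with $z_0,z_\ell$ also free in $[-t,t]$. Moving both to $t$ changes the residual vector by at most $4t$ in norm. Thus $\sqrt{F_\ell}\ge\sqrt{A_\ell}-4t\ge\sqrt{\ell\eta}-4t$, and Lemma IV.2 gives

$$F_\ell\ge\ell\eta-8t\sqrt{\ell\eta}\ge\ell\eta-6\sqrt\ell .$$

Discard the non-interior vertices and minimize over each piece separately. Let $K_i^x$ be (9) for the inside plateaus of $x$. By Cauchy–Schwarz, part $i$ contributes at least

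$$K_i^x(\tau_i)-b_i-6\sqrt{2b_in_i}\ge K_i^x(\tau_i)-10\Delta_i .$$

Finally, (10) and (11) give $K_i^x(\tau_i)\ge K_i^x(\tau_i\wedge T_i)-\Delta_i\ge K_i(\tau_i\wedge T_i)-21\Delta_i$. ∎

### B. Optimal Weights

The weights come from $L$ separate scalar convex problems:

$$\omega_i^*\in\operatorname*{argmin}_{0\le t\le T_i}K_i(t),\qquad M_i=K_i(\omega_i^*),\qquad M=\sum_iM_i . \tag{14}$$

The minimizer is unique whenever $\Theta_i$ contains a peak.

**Theorem IV.4.** Fix any partition and any profile.

(a) Every signal obeying the profile satisfies
$$\delta(\mathbf D\omega^*,x)\le M+36\Delta .$$

(b) Every matching signal and every $\omega\in\mathbb R_+^L$ satisfy
$$\delta(\mathbf D\omega,x)\ge M+\inf_{\lambda\ge0}\sum_iQ_i\big((\lambda\omega_i)\wedge T_i-\omega_i^*\big)^2-80\Delta .$$

(c) For every $w\in\mathbb R_+^{n-1}$, there is a matching signal with
$$\delta(w,x)\ge M-90\Delta .$$

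With a bounded number of runs, $\Delta=O(\sqrt n)$, the order of the window in Theorem III.1. If also $Q_i\ge cn$ for all $i$, then (b) shows that weights within $o(n)$ measurements of the optimum approach $\omega^*$ after rescaling. Part (c) has to be a minimax statement, since unrestricted weights could encode the jump positions of a single signal.

*Proof.* Part (a) follows from (2) and (12). Convexity of $K_i-Q_it^2$ and minimality of $\omega_i^*$ give $K_i(t)\ge M_i+Q_i(t-\omega_i^*)^2$ on $[0,T_i]$. So (b) follows from (2) and (13).

For (c), we construct a signal and a test vector for (3).

*A cyclic pattern.* List the $N_i=n_i-b_i$ interior vertices of $\mathcal P_i$ in increasing order, and join them into a cycle. Every inner edge of $\mathcal P_i$ is an edge of this cycle. The cycle has at most $b_i$ other edges, which we call artificial.

If $N_i=0$, then $|\Theta_i|\le b_i$ and $M_i\le K_i(0)=n_i=\Delta_i$. In that case no cycle is needed, and we set $\delta_i^\circ=0$.

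Otherwise, delete at most $b_i+1$ members of $\Theta_i$ so that the total length is at most $N_i-1$. Lay the remaining plateaus consecutively on the cycle, with jump signs realizing their types. The unused vertices form one filler plateau, whose type is determined by the two adjacent signs.

Let $J_i^\circ(t)$ and $\delta_i^\circ$ be the analogues of $J(t\mathbf 1,\cdot)$ and $\delta(\mathbf 1,\cdot)$ for this cyclic sign pattern, with the indices of $z$ taken modulo $N_i$. Then $J_i^\circ(t)$ is the sum of the plateau costs. The filler has nonnegative excess. If $K_i'$ denotes (9) for the reduced multiset, (10) and (11) give

$$J_i^\circ(t)\ge K_i'(t)-b_i\ge K_i(t\wedge T_i)-12\Delta_i\ge M_i-12\Delta_i$$

for all $t\ge0$. By Lemma III.2,

$$\delta_i^\circ\ge M_i-44\Delta_i . \tag{15}$$

*Choice of a rotation.* Let $y^{(i)}$ be the projection of the corresponding coordinates of $g$ onto the cone $\{y:\sum_jh_j(y)\le0\}$, where $j$ ranges over the edges of the cycle. Put $\mu_j=\mathbb Eh_j(y^{(i)})$. Projection onto a cone gives

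$$\mathbb E\big[2\langle g,y^{(i)}\rangle-\|y^{(i)}\|^2\big]=\mathbb E\|y^{(i)}\|^2=\delta_i^\circ,\qquad\sum_j\mu_j\le0 .$$

Rotating the sign pattern rotates the numbers $\mu_j$ and preserves $\delta_i^\circ$. At each fixed edge, the average of $\mu_j$ over all rotations is therefore nonpositive. Since $w\ge0$, some rotation satisfies

$$\sum_{\text{inner }j\in\mathcal P_i}w_j\mu_j\le0 .$$

Fix such a rotation for each $i$.

*The signal and the test vector.* Let $v=y^{(i)}$ on the interior vertices of $\mathcal P_i$, and let $v=0$ at all non-interior vertices. Give each inner edge its sign from the rotated pattern. Make each end edge a jump, choosing $\sigma_j=\pm1$ so that $\sigma_j\,\mathbb E(v_j-v_{j+1})\le0$. Let $x$ be any signal with these signs.

Then $\sum_jw_j\mathbb Eh_j(v)\le0$. By (3) and (15), $J(\lambda w,x)\ge M-44\Delta$ for every $\lambda\ge0$. Now (2) gives the bound in (c).

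*Matching.* A cyclic plateau that neither contains nor is bounded by an artificial edge is an inside plateau of $x$, of the same type. Each artificial edge affects at most two plateaus. So at most $(b_i+1)+2b_i\le4b_i$ members of $\Theta_i$ are lost. The only additional inside plateaus are the filler and those bounded by an end edge. There are at most $2b_i+1$ of these. Hence $x$ matches the profile. ∎

For the parameters $(\alpha_i,\beta_i,\gamma_i)$ of [1], equations (5) and (9) give

$$\frac{K_i(t)}{n_i}=\alpha_i+\beta_i(1+4t^2)+\gamma_i\Big(1+2t^2+\mathbb E(|g_1|-\sqrt2\,t)_+^2\Big)+(1-\alpha_i-\beta_i-2\gamma_i)\eta(t).$$

Minimizing this function replaces the system of equations in [1, Proposition VI.8]. The answer is simpler when only the numbers of jumps are known.

**Corollary IV.5.** Let $5b_i\le s_i\le n_i$ and $p_i=s_i/n_i$. Let $\mathcal X$ be the set of signals with at most $s_i$ jumps in each $\mathcal P_i$. Let $t(p)$ be the unique minimizer in

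$$\Psi(p)=\min_{t\ge0}\big[p(1+4t^2)+(1-p)\eta(t)\big],$$

and put $\omega_i=t(p_i)$. Then

$$\sum_in_i\Psi(p_i)-115\Delta\le\inf_{w\in\mathbb R_+^{n-1}}\max_{x\in\mathcal X}\delta(w,x)\le\max_{x\in\mathcal X}\delta(\mathbf D\omega,x)\le\sum_in_i\Psi(p_i)+36\Delta .$$

*Proof.* Lemma IV.2 gives $\Psi(p)\le p+2\pi\sqrt{p/6}$. Hence $4p\,t(p)^2\le2\pi\sqrt{p/6}$, and so $t(p_i)\le p_i^{-1/4}\le T_i$. The upper bound is Theorem IV.4(a) for the profile with $s_i$ copies of $\mathrm{peak}_1$.

For the lower bound, use $s_i-5b_i$ copies. By (11), this lowers $M_i$ by at most $25\Delta_i$. A matching signal has at most $s_i-b_i$ plateaus inside $\mathcal P_i$, and thus at most $s_i$ jumps there. Apply Theorem IV.4(c). ∎

By Lemma IV.2, $\Psi(p)\ge c\sqrt p$. The relative error is therefore $O(\max_i\sqrt{b_i/s_i})$, uniformly over all densities.

For sparse profiles there is a closed form, proved in Appendix C. Sums of reciprocal lengths such as $Q_i$ also occur in the TV denoising bounds of [18], [19].

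**Proposition IV.6.** Suppose that $1\le s_i:=|\Theta_i|<n_i$. Put

$$\Phi_i=\sum_{\theta\in\Theta_i}H_{\ell_\theta}+\pi\sqrt{\frac{n_iQ_i}6},\qquad\hat\omega_i=\Big(\frac{\pi^2n_i}{24Q_i}\Big)^{1/4}\wedge T_i ,$$

with $\hat\omega_i=T_i$ if $Q_i=0$. Then

$$\Big(1-\frac C{\sqrt{\log(n_i/s_i)}}\Big)\Phi_i\le M_i\le K_i(\hat\omega_i)\le\Phi_i+\Delta_i .$$

Below the cap $T_i$, these weights are proportional to $(n_i/s_i)^{1/4}$ for adjacent alternating jumps. For evenly spaced alternating jumps, they are proportional to $(n_i/s_i)^{1/2}$.

We now prove the sharp form of [1, Theorem VI.9].

**Theorem IV.7.** Let the $\mathcal P_i$ be intervals, and let $x\in\mathbb R^n$ be arbitrary. Let $x^{(i)}\in\mathbb R^{n_i+1}$ be the restriction of $x$ to the vertices touched by $\mathcal P_i$. Then

$$\Big|\inf_{\omega\in\mathbb R_+^L}\delta(\mathbf D\omega,x)-\sum_{i=1}^L\delta(\mathbf 1,x^{(i)})\Big|\le120\sum_{i=1}^L\sqrt{n_i}. \tag{16}$$

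The order is sharp. For every $L\ge2$ and every integer $q\ge C$, there is an example with all $n_i=q$ in which the left side is at least $cL\sqrt q$.

*Proof.* Let $\Theta_i$ consist of the plateaus of $x$ inside $\mathcal P_i$. By Theorem IV.4(a) and (b), the infimum lies in $[M-80\Delta,\,M+36\Delta]$.

With the one-part partition, $x^{(i)}$ matches $\Theta_i$ and has the same $K_i$ and $T_i$. By (2), (12) and Theorem IV.4(b), $\delta(\mathbf 1,x^{(i)})$ lies in $[M_i-80\Delta_i,\,M_i+36\Delta_i]$. Summing proves (16).

For sharpness, take consecutive intervals of $q$ edges. Let $x$ have jumps of sign $+1$ at $q,2q,\dots,(L-1)q$, and no others. Its $L$ constant stretches have length $q$ or $q+1$. Lemmas IV.1 and IV.2, with $t=\sqrt q$, give

$$\delta(\mathbf 1,x)\le J(\sqrt q\,\mathbf 1,x)\le L(H_{q+1}+2).$$

For $i<L$, the only jump of $x^{(i)}$ is its last edge. Pinning the middle variable in (4) to zero shows that $A_{2q}\le2R_q(0,t;t)$. Thus, for every $t\ge0$,

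$$J(t\mathbf 1,x^{(i)})=R_q(0,t;t)+1+t^2\ge q\eta(t)+1+t^2\ge c\sqrt q .$$

Lemma III.2 gives $\delta(\mathbf 1,x^{(i)})\ge c\sqrt q$ for large $q$, with a smaller $c$. The difference in (16) is then at least $c(L-1)\sqrt q-L(H_{q+1}+2)$, which proves the claim. ∎

## V. Conclusion

For one-dimensional TV, the additivity principle of [1] holds for every signal, with an error of sharp order. The optimal weights solve separate scalar convex problems. Up to the stated error, varying the weights within a part brings no minimax gain.

The results concern exact recovery of a signal fixed before the Gaussian matrix is drawn. We do not treat redundant dictionaries or multidimensional TV, where the decomposition into plateaus is unavailable.

## Appendix A: Proof of Lemma III.2

The upper bound is immediate. Put $F(\lambda)=\operatorname{dist}(g,\lambda\mathcal C)$ and $f=\mathbb EF$ on $[0,\Lambda]$. Both functions are convex and continuous. Each $F(\lambda)$, and also $\min F$, is 1-Lipschitz in $g$. By the Gaussian Poincaré inequality, each has variance at most 1.

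Let $f_0=f(\lambda_0)=\min f$ and $r=5/2$. Let $[a,b]=\{f\le f_0+2r\}$, with midpoint $\lambda_1$. Since $5/r^2<1$, Chebyshev's inequality gives an outcome at which all five variables

$$F(a),\quad F(b),\quad F(\lambda_0),\quad F(\lambda_1),\quad\min F$$

are within $r$ of their means. Fix this outcome.

If $b<\Lambda$, then $f(b)=f_0+2r$, so $F(b)\ge f_0+r\ge F(\lambda_0)$. By convexity, $F\ge F(b)$ to the right of $b$. The same argument applies at $a$. So $\min F$ is attained in $[a,b]$.

On this interval, convexity gives $F\le f_0+3r$, and then

$$F(\lambda)\ge2F(\lambda_1)-F(2\lambda_1-\lambda)\ge f_0-5r .$$

Hence $\mathbb E\min F\ge f_0-15$. Since $J_*\le\mathbb EF(\lambda_0)^2\le f_0^2+1$, we get $\mathbb E\min F\ge\sqrt{J_*}-16$. Let $\Lambda\to\infty$ and apply Jensen's inequality. ∎

## Appendix B: Proof of Lemma IV.2

The bound $\eta\le A_1=1$ is part of Lemma IV.1. Consider one stationary step of (6). Since $\mathbb Ee^{2u(g_1-u)}=1$,

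$$\mathbb Ee^{2u(Z_1+U-V)}=\mathbb Ee^{2uZ_0}=\mathbb Ee^{2uZ_1}.$$

We have $Z_1=t$ when $U>0$, and $Z_1=-t$ when $V>0$. Therefore

$$e^{4ut}\,\mathbb E(e^{2uU}-1)=\mathbb E(1-e^{-2uV}). \tag{17}$$

The inequalities $e^y-1\ge y\ge1-e^{-y}$ give $e^{4ut}d\le d+u$. Thus

$$\eta(t)\le4\int_0^\infty\frac{u\,du}{e^{4ut}-1}=\frac{\pi^2}{24t^2}.$$

For the lower bound, let $u\le1$. Conditionally on $Z_0$, each of $U,V$ has the law of $Y=(g_1+\mu)_+$ for some $\mu\le1$. The ratio $\mathbb E[Y^2e^{2Y}]/\mathbb EY$ is the mean of the increasing function $ye^{2y}$ under the density proportional to $ye^{\mu y-y^2/2}$ on $(0,\infty)$. This mean increases with $\mu$, so it is at most an absolute constant $C_0$.

Taylor's formula in (17) now gives

$$(d+u)(1-C_0u)\le e^{4ut}d\,(1+C_0u).$$

For $u\le u_0:=\min\{1,1/(2C_0)\}$, it follows that $d+u\le e^{4u(t+C_0)}d$. Hence

$$\eta(t)\ge\frac1{4(t+C_0)^2}\int_0^{4u_0(t+C_0)}\frac{y\,dy}{e^y-1}.$$

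The integral is bounded below and converges exponentially fast to $\pi^2/6$. This proves the remaining claims. ∎

## Appendix C: Proof of Proposition IV.6

Lemmas IV.1 and IV.2 give

$$K_i(t)\le\sum_\theta H_{\ell_\theta}+\frac{\pi^2n_i}{24t^2}+Q_it^2 .$$

The infimum of the right side is $\Phi_i$. Capping $t$ at $T_i$ adds at most $\Delta_i$. This proves the upper bound.

For the lower bound, we may assume that $r=n_i/s_i$ is large, by increasing $C$. Since $H_\ell\le2\sqrt\ell$ and $Q_i\le4s_i$, we have $\Phi_i\le Cn_ir^{-1/2}$. If $t\le r^{1/8}$, then

$$K_i(t)\ge n_i\eta(t)\ge cn_ir^{-1/4}\ge\Phi_i .$$

Now let $t>r^{1/8}$, $k=\lfloor t^2\rfloor$ and $\rho=(\log t)^{-1/2}$. Then $c/k\le\eta\le1/k$ and $H_k\ge2\log t$. For $\ell\le k$, the fact that $H_\ell/\ell$ decreases gives

$$H_\ell+\ell\eta-A_\ell\le\ell/k\le H_\ell/H_k .$$

For $\ell>k$, Lemma IV.1 gives $A_\ell-\ell\eta\ge A_k-k\eta\ge H_k-1$. Therefore

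$$H_\ell+\ell\eta-A_\ell\le1+\log(\ell/k)\le2\sqrt{\ell/k}\le C\sqrt{\ell\eta\,H_\ell/H_k}.$$

In both cases, $A_\ell\ge(1-C\rho)(H_\ell+\ell\eta)$.

Next, $X:=H_\ell+t^2/\ell\ge\log\ell+\log(t^2/\ell)=2\log t$. So $t/\sqrt\ell\le\sqrt X\le\rho X$, and Part 3 of Lemma IV.1 gives

$$B_\ell\ge(1-C\rho)\big(H_\ell+\ell\eta+4t^2/\ell\big).$$

Summing over $\Theta_i$ and using Lemma IV.2, we obtain

$$K_i(t)\ge(1-C\rho)\Big(\sum_\theta H_{\ell_\theta}+\frac{\pi^2n_i}{24t^2}+Q_it^2\Big)\ge(1-C\rho)\Phi_i .$$

Since $\rho\le\sqrt{8/\log r}$, the proof is complete. ∎

## References

[1] S. Daei and F. Haddadi, "How to exploit prior information in low-complexity models," arXiv:1704.05397.

[2] S. Oymak, M. A. Khajehnejad and B. Hassibi, "Recovery threshold for optimal weight $\ell_1$ minimization," *Proc. IEEE ISIT*, 2012.

[3] A. Flinth, "Optimal choice of weights for sparse recovery with prior information," arXiv:1506.09054.

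[4] S. Daei, F. Haddadi and A. Amini, "Exploiting prior information in block sparse signals," arXiv:1804.08444.

[5] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference* 3 (2014), 224–294.

[6] D. L. Donoho, I. Johnstone and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory* 59 (2013), 3396–3433.

[7] B. Zhang, W. Xu, J.-F. Cai and L. Lai, "Precise phase transition of total variation minimization," arXiv:1509.04376.

[8] R. Foygel and L. Mackey, "Corrupted sensing: Novel guarantees for separating structured signals," *IEEE Trans. Inf. Theory* 60 (2014), 1223–1247.

[9] S. Daei, F. Haddadi, A. Amini and M. Lotz, "On the error in phase transition computations for compressed sensing," arXiv:1806.10583.

[10] J.-F. Cai and W. Xu, "Guarantees of total variation minimization for signal recovery," arXiv:1301.6791.

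[11] S. Daei, F. Haddadi and A. Amini, "Sample complexity of total variation minimization," arXiv:1803.03030.

[12] S. Daei, F. Haddadi and A. Amini, "Living near the edge: A lower-bound on the phase transition of total variation minimization," arXiv:1909.03392.

[13] M. Genzel, G. Kutyniok and M. März, "$\ell^1$-analysis minimization and generalized (co-)sparsity: When does recovery succeed?," arXiv:1710.04952.

[14] M. Genzel, M. März and R. Seidel, "Compressed sensing with 1D total variation: Breaking sample complexity barriers via non-uniform recovery," arXiv:2001.09952.

[15] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651.

[16] M. Lifshits and A. Podchishchailov, "Asymptotic distribution of the derivative of the taut string accompanying Wiener process," arXiv:2411.04690.

[17] M. Kac, "Toeplitz matrices, translation kernels and a related problem in probability theory," *Duke Math. J.* 21 (1954), 501–509.

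[18] S. van de Geer, "On tight bounds for the Lasso," arXiv:1804.00989.

[19] A. Guntuboyina, D. Lieu, S. Chatterjee and B. Sen, "Adaptive risk bounds in univariate total variation denoising and trend filtering," arXiv:1702.05113.
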